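# A Short Proof of the Convergence Bound for Fed-α-NormEC

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-α-NormEC is a private federated method with local steps and partial client participation. Its main convergence theorem, due to Shulgin, Malinovsky, Khirirat and Richtárik, was derived from seven lemmas. We give a self-contained proof of about one page. With several local steps, the bound follows in one line from the AM–GM inequality. With one local step, it follows from a scalar induction and an unweighted telescoping sum.

One correction is unavoidable. A square root is missing from the printed stepsize condition, and we show by example that the literal statement is false. We prove the corrected theorem with the original constants and under weaker stepsize conditions. A short additional argument gives a multi-step bound for every horizon.

## 1 Introduction

Differential privacy in Federated Learning (FL) requires client messages of bounded norm. Clipping or normalization enforces such a bound but biases the update, and many analyses control this bias by assuming bounded gradients or bounded heterogeneity. Shulgin, Malinovsky, Khirirat and Richtárik (2025), cited below as [SMKR], avoid both assumptions. Their method, Fed-α-NormEC, combines smoothed normalization and error feedback with local training and client sampling.

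Their Theorem 1 bounds the smallest expected gradient norm over rounds $0,\dots,K$. Much of its proof concerns the local steps. It estimates client drift, converts the drift into function values, and solves an expanding recursion with geometric weights. A restriction on the server stepsize keeps the expansion under control.

We observe that this restriction already implies the multi-step conclusion. None of the analysis of local steps is needed for the theorem.

### 1.1 Contributions

**• A short proof.** Theorem 1 gives the bound of [SMKR] for any number of local steps, any participation probability and any noise level. Appendix A contains the whole proof.

**• A necessary correction.** The stepsize condition in [SMKR] has the heterogeneity measure $\Delta^{\inf}$ where their argument requires $\sqrt{\Delta^{\inf}}$. We do not prove the literal statement in all cases, because Theorem 2 refutes it. Theorem 1 covers the corrected statement in full. It also covers the literal statement whenever there is one local step or $\Delta^{\inf}\le 9216$.

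**• A bound for every horizon.** Theorem 3 removes that stepsize condition and changes the heterogeneity term. It therefore gives a valid conclusion under the printed hypotheses in every case. It also covers the smaller local stepsizes used in the corollaries of [SMKR].

## 2 Related Works

**Error feedback with normalization.** The memory update is the EF21 mechanism of Richtárik et al. (2021). Khirirat et al. (2023) combined it with clipping, and Shulgin, Khirirat and Richtárik (2025) combined it with smoothed normalization in α-NormEC; see also Shulgin (2026). The analysis of α-NormEC treats one local step with full participation, and it is the closest predecessor of our Lemma 1. From it and from [SMKR] we take the plan of bounding the memory error by its initial value and treating the accumulated noise separately. Our verification of the memory bound differs from that of [SMKR]. We know of no proof of their multi-step theorem besides their own.

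**Normalized descent.** One-step inequalities for normalized updates with an inexact gradient are standard (Cutkosky and Mehta, 2020; Khirirat et al., 2024). We rederive the one we need.

**Heterogeneity and weighted recursions.** Bounding local gradients through a gap between infima, and then telescoping with geometric weights, is a technique of Khaled and Richtárik (2020). Our proof of Theorem 1 uses neither part. Theorem 3 uses the first part, and replaces the second by the familiar argument that function values stay below their initial level.

**Fixed points of local methods.** Local gradient descent can have fixed points that are not stationary for the global objective (Li et al., 2019; Pathak and Wainwright, 2020). Our counterexample builds such a point into a problem whose clients nearly share a minimizer elsewhere.

## 3 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $v/\|v\|$ is read as $0$ when $v=0$.

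**Federated optimization problem.** The goal is to minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^d$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. There are finite lower bounds $f_i\ge f_i^{\inf}$ and $f\ge f^{\inf}$, with
$$\Delta^{\inf}:=f^{\inf}-\frac1M\sum_{i=1}^M f_i^{\inf}\ge0 .$$

In [SMKR], each $f_i$ is moreover an average of $L$-smooth functions. We do not need that structure.

**Consequences of smoothness.** An $L$-smooth function $h\ge h^{\inf}$ satisfies
$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$
Taking $y=x-\nabla h(x)/L$ gives
$$\|\nabla h(x)\|\le\sqrt{2L\,(h(x)-h^{\inf})}. \tag{2}$$

## 4 Fed-α-NormEC

The method has parameters $\alpha,\beta,\gamma,\eta>0$, a participation probability $p\in(0,1]$, and $T\ge1$ local steps. It starts from given vectors $x^0,v_1^0,\dots,v_M^0$, with $\hat v^0=\frac1M\sum_i v_i^0$. Round $k=0,\dots,K$ has three parts.

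**1) Local steps.** From a point $x$, client $i$ sets $y_i^0=x$ and $y_i^{j+1}=y_i^j-\frac\gamma T\nabla f_i(y_i^j)$. Its direction is
$$P_i(x):=\frac{x-y_i^T}{\gamma}=\frac1T\sum_{j=0}^{T-1}\nabla f_i(y_i^j).$$
We write $P=\frac1M\sum_iP_i$.

**2) Memory update.** Every client computes
$$u_i^k=\frac{P_i(x^k)-v_i^k}{\alpha+\|P_i(x^k)-v_i^k\|},\qquad v_i^{k+1}=v_i^k+\beta u_i^k .$$

**3) Server update.** The server sets
$$\hat v^{k+1}=\hat v^k+\frac\beta M\sum_{i=1}^M q_i^k\,(u_i^k+z_i^k),\qquad x^{k+1}=x^k-\eta\,\frac{\hat v^{k+1}}{\|\hat v^{k+1}\|}.$$

Here $q_i^k$ equals $1/p$ with probability $p$ and $0$ otherwise. The noise $z_i^k$ is centered, with $\mathrm E\|z_i^k\|^2\le\sigma_{\rm DP}^2$; this is the variance convention used in the proofs of [SMKR]. All the $q_i^k$ and $z_i^k$ are independent. Since $\|x^k-x^0\|\le k\eta$, all expectations below are finite.

## 5 Convergence Results

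We use the abbreviations
$$F_k=\mathrm E f(x^k)-f^{\inf},\qquad G_k=\mathrm E\|\nabla f(x^k)\|,\qquad H=(K+1)\eta,$$
$$R=\max_i\|P_i(x^0)-v_i^0\|,\qquad s=\frac{\beta R}{\alpha+R},$$
$$B=\frac{2(1-p)^2}{p}+2(1-p)+\frac{2\sigma_{\rm DP}^2}{p}=\frac{2(1-p+\sigma^2_{\rm DP})}{p},$$
$$\mathcal E=2R+2\sqrt{\frac{\beta^2B}{M}(K+1)}+\frac{\eta L}{2}.$$
We call $H$ the horizon. Theorem 1 of [SMKR] asserts that
$$\min_{0\le k\le K}G_k\le\frac{3F_0}{H}+\mathcal E+\mathbb I_{T\ne1}\cdot 8\gamma L\sqrt{2L\Delta^{\inf}} \tag{3}$$
under the hypotheses
$$\beta<\alpha+R,\qquad\gamma=\frac1{2L},\qquad\eta\le\frac{s}{4L},\qquad H\le\frac{\Delta^{\inf}}{2\sqrt{2L}}. \tag{4}$$

Their proof reaches a recursion with growth factor $1+4L\sqrt{2L}\,\gamma\eta/\sqrt{\Delta^{\inf}}$, and its last line drops the square root. With the root restored, the last condition in (4) reads
$$H\le\frac{\sqrt{\Delta^{\inf}}}{2\sqrt{2L}}. \tag{5}$$
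By the *corrected statement* we mean their theorem with this one change.

**Theorem 1 (Fed-α-NormEC with local GD steps).** *Let Assumption 1 hold, and let $\beta<\alpha+R$, $\gamma=\frac1{2L}$ and $\eta\le s/L$. If $T>1$, suppose also that*
$$H\le96\cdot\frac{\sqrt{\Delta^{\inf}}}{2\sqrt{2L}}. \tag{6}$$
*Then (3) holds.*

**Discussion on Theorem 1.** The theorem contains the corrected statement, with the two restrictions on $\eta$ relaxed by factors of $4$ and $96$. For $T=1$ it needs no horizon condition, so it contains the printed statement. For $T>1$ it contains the printed statement whenever $\Delta^{\inf}\le96^2=9216$, since (4) then implies (6).

**Where the proof is simpler.** For $T>1$, the starting point $x^0$ already satisfies (3). This removes the weighted recursion, the bound on local gradients and the five estimates on local trajectories, which are Lemmas 5–7 of [SMKR].

For $T=1$, we run the induction only on the memory error after the update. This needs no contraction estimate, and it also closes a gap. The proof of Lemma 1 in [SMKR] uses
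$$\Big|r-\frac{\beta r}{\alpha+r}\Big|\le R-s\qquad\text{for }0\le r\le R.$$
For $\alpha=r=1$ and $\beta=R=4$, the left side is $1$ and the right side is $4/5$.

The two subsections below complete the picture for $T>1$. Theorem 1 does not depend on them.

### 5.1 Failure of the Printed Condition

Multiply the functions $f_i$, the initial memories, and $L,\alpha,\beta$ by $\lambda>0$, and divide $\gamma$ by $\lambda$. The iterates do not change, and both sides of (3) are multiplied by $\lambda$. However, the horizon allowed by (4) is multiplied by $\sqrt\lambda$. So when $\Delta^{\inf}>0$, a change of units makes any horizon admissible. This leads to a counterexample.

**Theorem 2 (Counterexample).** *For every $T\ge2$, there is an instance with $d=1$, $M=2$, $p=1$ and $\sigma_{\rm DP}=0$ that satisfies Assumption 1 and (4) but violates (3). Its lower bounds $f^{\inf}$ and $f_i^{\inf}$ are exact minima.*

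### 5.2 Extension to Arbitrary Horizons

Under (6), the multi-step bound holds at $x^0$ and so certifies no progress. The next result applies to runs of any length.

**Theorem 3 (No horizon condition).** *Let Assumption 1 hold, and let $\beta<\alpha+R$, $\gamma\le\frac1{2L}$ and $\eta\le\frac{s}{2L}$. Put $\theta=\gamma L\,(T-1)/T$. Then*
$$\min_{0\le k\le K}G_k\le\frac{F_0}{H}+\mathcal E+\theta\sqrt{2L\,(F_0+\Delta^{\inf})}.$$

**Corollary 1 (Smaller local stepsizes).** *In the setting of Theorem 3, the bound (3) holds whenever $\gamma L\sqrt{2L}\,H\le4\sqrt{\Delta^{\inf}}$.*

**Discussion on Theorem 3.** Corollary 1 supplies, in corrected form, the version of (3) with $\gamma<\frac1{2L}$ that [SMKR] use to derive multi-step rates. Theorem 3 itself gives a better rate. Fix $\alpha$ and $B$, write $n=K+1$, and choose
$$R=\alpha n^{-1/6},\qquad\beta=\alpha n^{-2/3},\qquad\gamma=\frac{n^{-1/6}}{2L},\qquad\eta=\frac{\alpha n^{-5/6}}{4L}.$$
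The hypotheses hold, and every term of the bound is $\mathcal O(n^{-1/6})$, uniformly in $T$. Corollary 2 of [SMKR] states the rate $\mathcal O(n^{-1/8})$ for $T>1$.

## 6 Conclusion

Once a missing square root is restored, the convergence theorem for Fed-α-NormEC has a short proof. The multi-step case follows from smoothness at the starting point, and the single-step case needs one lemma. On long horizons, $\Delta^{\inf}$ alone does not control the bias of local steps, but $F_0+\Delta^{\inf}$ does.

## Appendix A: Proof of the Main Theorem

### A.1 Key Lemma

**Lemma 1.** *Let Assumption 1 hold and let $\beta<\alpha+R$. Suppose each $P_i$ is $\ell$-Lipschitz, with $\ell\eta\le s$. Then, for all $i$ and $0\le k\le K$,*
$$\|P_i(x^k)-v_i^{k+1}\|\le R, \tag{7}$$
$$F_{k+1}\le F_k-\eta\Big(G_k-\mathcal E-2\,\mathrm E\|P(x^k)-\nabla f(x^k)\|\Big). \tag{8}$$

*Proof.*

**Step 1) Memory error.** The function $\phi(r)=\beta r/(\alpha+r)$ is increasing on $[0,\infty)$, and $\phi(R)=s\le R$. With $r=\|P_i(x^k)-v_i^k\|$, the left side of (7) equals $|r-\phi(r)|$.

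We induct on $k$. For $k=0$ we have $r\le R$. For $k\ge1$, the induction hypothesis gives
$$r\le\|P_i(x^{k-1})-v_i^k\|+\ell\eta\le R+s.$$
If $r\le R$, then $r$ and $\phi(r)$ both lie in $[0,R]$. If $r>R$, then $s\le\phi(r)\le r\le R+s$. In both cases $|r-\phi(r)|\le R$, which proves (7).

**Step 2) Noise.** Let $\bar v^k=\frac1M\sum_iv_i^k$. The updates give
$$\hat v^{k+1}-\bar v^{k+1}=\frac\beta M\sum_{t=0}^k\sum_{i=1}^M\big[(q_i^t-1)u_i^t+q_i^tz_i^t\big].$$
Conditionally on the rounds before $t$, the vectors $u_i^t$ are fixed and have norm at most $1$. The $M$ brackets of round $t$ are then independent and centered, with second moments at most $(1-p)/p+\sigma_{\rm DP}^2/p\le B$. Hence all the brackets are orthogonal in $L^2$, and
$$\mathrm E\|\hat v^{k+1}-\bar v^{k+1}\|\le\sqrt{\beta^2B(K+1)/M}.$$
By (7), $\|\bar v^{k+1}-P(x^k)\|\le R$. Therefore
$$2\,\mathrm E\|\hat v^{k+1}-P(x^k)\|+\frac{\eta L}2\le\mathcal E. \tag{9}$$

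**Step 3) Descent.** Any vectors $g,v$ satisfy
$$\langle g,v/\|v\|\rangle\ge\|v\|-\|g-v\|\ge\|g\|-2\|g-v\|.$$
With $g=\nabla f(x^k)$ and $v=\hat v^{k+1}$, inequality (1) gives
$$f(x^{k+1})\le f(x^k)-\eta\|\nabla f(x^k)\|+2\eta\|\hat v^{k+1}-\nabla f(x^k)\|+\frac{L\eta^2}2.$$
Split the last norm at $P(x^k)$, take expectations and use (9). This gives (8). ∎

### A.2 Proof of Theorem 1

**Case 1) $T>1$.** By (2), the AM–GM inequality and (6),
$$G_0\le\sqrt{2LF_0}\le\frac{3F_0}{H}+\frac{LH}{6}\le\frac{3F_0}{H}+4\sqrt{2L\Delta^{\inf}}.$$
Since $8\gamma L=4$ and $\mathcal E\ge0$, this implies (3).

**Case 2) $T=1$.** Here $P_i=\nabla f_i$, so Lemma 1 with $\ell=L$ gives $\eta(G_k-\mathcal E)\le F_k-F_{k+1}$. Summing over $k=0,\dots,K$ and using $F_{K+1}\ge0$ gives $\min_kG_k\le F_0/H+\mathcal E$, which implies (3). ∎

## Appendix B: Multiple Local GD Steps on Long Horizons

### B.1 Key Lemma

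**Lemma 2.** *Let Assumption 1 hold, let $\gamma\le\frac1{2L}$, and put $\theta=\gamma L\,(T-1)/T$. Then each $P_i$ is $2L$-Lipschitz, and*
$$2\|P(x)-\nabla f(x)\|\le\theta\sqrt{2L\,(f(x)-f^{\inf}+\Delta^{\inf})}.$$

*Proof.* One local step is a $(1+\gamma L/T)$-Lipschitz map. So for $j\le T$, the map $x\mapsto y_i^j$ has Lipschitz constant at most $e^{1/2}<2$. This proves the first claim.

By (1), local steps do not increase $f_i$. Hence (2) gives
$$\|\nabla f_i(y_i^j)\|\le c_i:=\sqrt{2L(f_i(x)-f_i^{\inf})},$$
and so $\|y_i^j-x\|\le j\gamma c_i/T$. It follows that
$$\|P_i(x)-\nabla f_i(x)\|\le\frac LT\sum_{j=0}^{T-1}\frac{j\gamma c_i}{T}=\frac{\theta c_i}{2}.$$
Averaging over $i$ and using concavity of the square root proves the second claim. ∎

### B.2 Proof of Theorem 2

**Step 1) The instance.** Let $\varepsilon=10^{-3}$ and
$$a=\frac1T\sum_{j=0}^{T-1}\Big(1-\frac1{2T}\Big)^j=2-2\Big(1-\frac1{2T}\Big)^T.$$
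For $T\ge2$, the last power increases from $9/16$ towards $e^{-1/2}<5/8$. Thus $3/4\le a\le7/8$.

Writing $w=x-7-\varepsilon$, define
$$h_1(x)=\begin{cases}w^2/2,&|w|\le a,\\ a|w|-a^2/2,&|w|>a,\end{cases}\qquad
h_2(x)=\begin{cases}(x+1)^2/2,&x\le1,\\ 4-(x-3)^2/2,&1\le x\le5,\\ (x-7)^2/2,&x\ge5.\end{cases}$$
Both functions are $1$-smooth and coercive with minimum $0$, and they have no common zero. Their average $h$ therefore has a minimum $\mu$ with $0<\mu\le h(7)=\varepsilon^2/4$. Also $h(0)<4$.

Set $L=8\cdot10^6/\mu^2$ and $f_i=Lh_i$, each viewed as a one-term average in the setting of [SMKR]. Then $\Delta^{\inf}=L\mu$. Take $p=1$, $\sigma_{\rm DP}=0$, $\gamma=\frac1{2L}$ and
$$x^0=0,\quad v_i^0=P_i(0)+L\varepsilon,\quad\alpha=\beta=L\varepsilon,\quad\eta=\frac\varepsilon8,\quad K+1=8\cdot10^6.$$
These choices give $B=0$, $F_0<4L$ and $R=L\varepsilon$. They also give $\eta=\frac s{4L}$ and $H=1000=\frac{\Delta^{\inf}}{2\sqrt{2L}}$, so (4) holds.

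**Step 2) The iterates stay near the origin.** Let $|x|\le1$. The local iterates of client 1 stay in $[-1,3/2]$, where $h_1'=-a$. Those of client 2 stay in $[-1,1]$ and satisfy $y_2^j+1=(1-\frac1{2T})^j(x+1)$. Therefore
$$P_1(x)=-La,\qquad P_2(x)=La(x+1),\qquad P(x)=\frac{Lax}2.$$

By Lemma 2, Lemma 1 applies with $\ell=2L$. There is no noise or sampling, so $\hat v^{k+1}=\bar v^{k+1}$, and (7) gives $|\hat v^{k+1}-P(x^k)|\le L\varepsilon$.

We show by induction that $|x^k|\le4\varepsilon$. If $|x^k|\le3\varepsilon$, a step of length at most $\varepsilon/8$ preserves the bound. If $3\varepsilon<|x^k|\le4\varepsilon$, then $|P(x^k)|>9L\varepsilon/8$. In that case $\hat v^{k+1}$ has the sign of $x^k$, and the step moves $\varepsilon/8$ towards the origin.

**Step 3) The bound fails.** For every $k\le K$,
$$f'(x^k)=\frac L2\,(1-a+x^k)\ge\frac L2\Big(\frac18-4\varepsilon\Big)>0.06\,L.$$
The right side of (3) is at most
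$$\frac{12L}{1000}+2L\varepsilon+\frac{L\varepsilon}{16}+2\sqrt2\,L\varepsilon<0.02\,L.$$
So (3) is violated. ∎

### B.3 Proof of Theorem 3

Lemma 1 with $\ell=2L$, Lemma 2 and Jensen's inequality give
$$F_{k+1}\le F_k-\eta\Big(G_k-\mathcal E-\theta\sqrt{2L(F_k+\Delta^{\inf})}\Big).$$
Let
$$m=\min_{0\le k\le K}G_k-\mathcal E-\theta\sqrt{2L(F_0+\Delta^{\inf})}.$$
We must show that $m\le F_0/H$, so we may assume $m>0$. Whenever $F_k\le F_0$, the recursion gives $F_{k+1}\le F_k-\eta m\le F_0$. By induction, $0\le F_{K+1}\le F_0-Hm$. ∎

### B.4 Proof of Corollary 1

For $T=1$ we have $\theta=0$, and Theorem 3 implies (3) directly.

Let $T>1$. The hypothesis forces $\Delta^{\inf}>0$, so $\sqrt{F_0+\Delta^{\inf}}\le\sqrt{\Delta^{\inf}}+F_0/(2\sqrt{\Delta^{\inf}})$. Since $\theta\le\gamma L$,
$$\theta\sqrt{2L(F_0+\Delta^{\inf})}\le\gamma L\sqrt{2L\Delta^{\inf}}+\frac{\gamma L\sqrt{2L}}{2\sqrt{\Delta^{\inf}}}\,F_0\le\gamma L\sqrt{2L\Delta^{\inf}}+\frac{2F_0}{H}.$$
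Substituting this into Theorem 3 gives (3). ∎
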